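# Price Risk, Cobwebs, and the Shape of Supply

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Producers of one good average finitely many statistics of past prices. Their supply is a smooth function of these averages, without critical points. We ask which supply rules lead to rational expectations whatever the demand, monotone or not. Learning succeeds in every continuous market, under all Robbins–Monro stepsizes, if and only if the level sets of supply are convex. In smooth markets, quasi-convexity or quasi-concavity of supply is enough. A saddle-shaped level set with a nonzero cubic term along a direction of zero curvature permits perpetual oscillation in a smooth market. Quadratic rules, even saddle-shaped ones, never give the mean dynamics of a smooth market a closed orbit. In particular, two expected utility maximizers, each of whom always learns when alone, may fail to learn together.

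*Key words:* cobweb models, price risk, rational expectations, stochastic approximation, elicitable statistics.

## 1. INTRODUCTION

Consider a market for one perishable good, produced with a lag. The producers care about risk, so they keep track of several statistics $\varphi(p)\in\mathbb R^N$ of the price $p$. These could be the first $N$ powers of $p$. They could also be the indicators of the points of a price grid, in which case the whole price distribution is being learned.

At date $t$ the producers hold a forecast $x^t$ of $\varphi(p)$ and commit to the supply $s^t=S(x^t)$. A shock $\xi^t$ then occurs, the market clears at $p^t=p(s^t,\xi^t)$, and the forecast is revised:

$$x^{t+1}=(1-\lambda_t)x^t+\lambda_t\varphi(p^t).\tag{1}$$

This is the learning rule of Flåm and Kaniovski [5]. With one forecast, their Theorem 4 gives convergence under almost no conditions on the market. With two they restrict own-price effects, and with more they warn of cycles. Our setting lies in between: there are many forecasts, but they reach the market through a single number. We ask:

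(\*) *For which supply rules $S$ do producers learn rational expectations, whatever the demand?*

Under the standing assumptions of Section 2, the answer turns on the curvature of the level sets of $S$. The first three cumulants serve as prototypes.

- Flat level sets, as for the **mean**, are necessary and sufficient for learning in all continuous markets and under all admissible stepsizes (Theorem 1).
- Level sets that bend to one side, as for the **variance**, suffice in all smooth markets (Theorem 2).
- Saddle-shaped level sets with a cubic term, as for the **third cumulant**, permit perpetual oscillation in a smooth market (Theorem 3).

The cubic term matters: in smooth markets, quadratic rules such as a covariance admit no closed orbit (Theorem 4).

The positive half of Theorem 1 is the easy part. It uses the one-dimensional barrier idea found in urn theory [8], in [5], and in work on misspecified learning with a scalar parameter [4], [7]. Convexity of level sets is the familiar condition for a statistic to be elicitable [6], [9], and it also governs calibration [10]. Cobwebs with risk-averse producers were studied in [2], [3], for specific functional forms and fixed memory. The usual convergence criteria for performative prediction [11], and Bendixson-type criteria [13], bound the strength of the feedback. Here that strength is arbitrary. To our knowledge, the converse half of Theorem 1 and Theorems 2–4 are new.

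Section 2 sets out the hypotheses and two lemmas, Section 3 contains the results, and Section 4 discusses their limits.

## 2. ASSUMPTIONS AND PRELIMINARIES

**2.1. Stepsizes.** Deterministic stepsizes $\lambda_t\in(0,1]$ are called *admissible* if

$$\sum\lambda_t=\infty,\qquad \sum\lambda_t^2<\infty .\tag{2}$$

**2.2. Prices and supply.** Prices belong to a compact set $\Pi$, and $\varphi$ is continuous. Forecasts lie in $X:=\operatorname{conv}\varphi(\Pi)$, which we assume has nonempty interior $X^\circ$. (On a grid, discard one indicator.)

The supply rule $S$ is $C^2$ near $X$, with $\nabla S\ne0$ on $X^\circ$. A vector $v$ is *tangent* at $x$ if $\langle\nabla S(x),v\rangle=0$.

**2.3. Uncertainty.** The shocks are independent with a common law. A *market* consists of that law and a measurable inverse demand $p(s,\xi)\in\Pi$. Put

$$F(s):=E\,\varphi(p(s,\xi)),\qquad s\in S(X).$$

We require $F$ to take values in $X^\circ$. The market is *continuous* if $F$ is continuous, and *smooth* if $F$ is $C^2$.

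Our counterexamples are built as follows. Given $x_*\in X^\circ$, choose finitely many points $z_j\in\varphi(\Pi)$ whose convex hull has $x_*$ in its interior. Each point near $x_*$ is an average of the $z_j$, with weights that depend affinely on the point and exceed some $p_0>0$. Hence any continuous $F$ with values close enough to $x_*$ comes from a market in which each $z_j$ is drawn with probability at least $p_0$ at every date.

**2.4. The problem.** A forecast $x$ is *rational* if $x=F(S(x))$. We say that the producers *learn* if $x^t$ converges almost surely to a rational forecast. Rational supplies are the zeros of

$$\psi(s):=S(F(s))-s .$$

**2.5. The differential equation.** The mean dynamics of (1) is

$$\dot x=h(x):=F(S(x))-x .\tag{3}$$

For a function $W$ we write $\dot W:=\langle\nabla W,h\rangle$. The errors $e^t:=\varphi(p^t)-F(s^t)$ are bounded martingale differences. Let $\omega$ be the set of cluster points of $x^t$, and put

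$$a:=\liminf s^t,\qquad b:=\limsup s^t .$$

We use one published result, Benaïm's limit set theorem [1, Theorem 1.2]. It implies that in a smooth market, almost surely, every point of $\omega$ lies on a solution of (3) that is defined for all real times and stays in $\omega$.

**Lemma 1.** *In a continuous market, with admissible stepsizes, the following hold almost surely.*

*(a) The set $\omega$ lies in $X^\circ$. If $s^t\to s$, then $x^t\to F(s)$, and this forecast is rational.*

*(b) For any given $C^2$ function $W$, as $t\to\infty$ and uniformly in $t'>t$,*

$$W(x^{t'})-W(x^t)=\sum_{k=t}^{t'-1}\lambda_k\dot W(x^k)+o(1).$$

*(c) There is no nondegenerate interval $I\subset(a,b)$ such that $\dot S(x^t)\ge0$ for all large $t$ with $s^t\in I$. The same holds for $\dot S(x^t)\le0$.*

**Proof.** By (2), $r^t:=\sum_{k\ge t}\lambda_ke^k$ exists and tends to zero. The sequence $y^t=x^t+r^t$ satisfies

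$$y^{t+1}=(1-\lambda_t)y^t+\lambda_t\big(F(s^t)+r^t\big).$$

So $x^t$ approaches the convex hull of the values of $F$, a compact subset of $X^\circ$. It tends to $F(s)$ if $s^t\to s$. This gives (a).

Part (b) follows from Taylor's formula, because $\sum\lambda_k\langle\nabla W(x^k),e^k\rangle$ and $\sum\lambda_k^2$ converge.

For (c), note that $s^t$ crosses $I$ infinitely often in both directions, with steps tending to zero. By (b), one of these directions is impossible. □

**Lemma 2.** *Suppose every solution of (3) that starts in a compact set $\mathcal C$ reaches an open set $\mathcal O$, while staying in an open set on which $h$ is $C^1$. Then there is $\delta>0$ with the following property. If the stepsizes are admissible and $\sum_{k\ge t}\lambda_k^2\le\delta$, then with conditional probability at least $3/4$, given the history up to $t$, every visit of (1) to $\mathcal C$ from date $t$ on is followed by a visit to $\mathcal O$.*

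**Proof.** By compactness and Gronwall's inequality, there is $\eta>0$ such that the assertion about visits holds whenever all stepsizes from date $t$ on, and all sums $|\sum_{k=t}^{t'}\lambda_ke^k|$, are at most $\eta$. For $\delta\le\eta^2$, Doob's inequality shows that this fails with conditional probability at most $\delta(\operatorname{diam}X)^2/\eta^2$. □

## 3. CONVERGENCE

We begin with continuous markets, where (\*) has an exact answer.

**Theorem 1.** *(Learning in all continuous markets)*

*The following are equivalent.*

*(i) The producers learn in every continuous market, from every $x^0\in X$, and with all admissible stepsizes.*

*(ii) Every level set of $S$ in $X^\circ$ is convex.*

*(iii) $D^2S(x)(v,v)=0$ whenever $x\in X^\circ$ and $v$ is tangent at $x$.*

**Proof.** A convex level set has empty interior, so it lies in a hyperplane. Being a hypersurface, it coincides locally with that hyperplane. Thus (ii) implies (iii).

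Assume (iii), and let $g$ be the restriction of $S$ to a segment in $X^\circ$. Splitting the direction of the segment into tangent and normal parts gives $|g''|\le C|g'|$. Hence $g'$ vanishes either identically or nowhere. This yields (ii).

Applied to the segment from $x$ to $F(S(x))$, the same fact shows that $\dot S(x)$ has the sign of $\psi(S(x))$. If $a<b$, the continuous function $\psi$ keeps one weak sign on some subinterval of $(a,b)$, contrary to Lemma 1(c). So $a=b$, and Lemma 1(a) gives (i).

It remains to show that (i) fails when (iii) does.

*Step 1: a market with an escape route.* Translate so that (iii) fails at $x_*=0$ and $S(0)=0$. Replacing $S$ by $-S$ if necessary, we have a unit tangent vector $v$ with $D^2S(0)(v,v)<0$. Take a $C^2$ curve $\gamma$ in $\{S=0\}$ with $\gamma(0)=0$ and $\gamma'(0)=v$. Choose $\kappa>0$, $\theta\in(0,\frac12)$ and a small $\varrho>0$ so that

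$$D^2S(y)(w,w)\le-4\kappa\quad\text{for }|y|\le2\varrho,\ |w-v|\le2\theta,$$

and $|\gamma(\alpha)/\alpha-v|\le\theta$ for $0<\alpha\le\varrho$. Fix $k$ with $\theta\kappa k^2>4$, and define

$$\alpha(s):=\min\{k\sqrt{s_+},\varrho\},\qquad F(s):=\gamma(\alpha(s)).$$

Realize $F$ as in Section 2.3. Since $S\circ F=0$, the only rational forecast is $0$.

Write $\alpha$ for $\alpha(S(x))$ and consider the open set

$$R:=\{x:\ 0<\alpha<\varrho,\ |x|<\theta\alpha\}.$$

On $R$ the field $h$ is $C^1$, and $|h/\alpha-v|\le2\theta$. Taylor's formula along the segment from $x$ to $F(S(x))$ gives $0=S+\dot S+\frac12D^2S(y)(h,h)$ for some $|y|\le2\varrho$. Therefore

$$\dot S\ge2\kappa\alpha^2-\alpha^2/k^2\ge\kappa\alpha^2,\qquad
\theta\dot\alpha\ge\tfrac12\theta\kappa k^2\alpha>2\alpha\ge|h| .$$

Consequently every solution that starts in $R$ reaches $\mathcal O:=\{\alpha>\varrho/2\}$ without leaving $R$.

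*Step 2: the stepsizes.* One of the possible observations, say $z_1$, has $\langle\nabla S(0),z_1\rangle>0$. For small $\lambda>0$ we have $\lambda z_1\in R$, because $\alpha$ is there of order $\sqrt\lambda$. For each such $\lambda$ there is $\eta>0$ for which

$$\mathcal C:=\{(1-\lambda)x+\lambda z_1:\ |x|\le\eta\}\subset R .$$

Suppose (i) holds. Fix $x^0$ and build a list of stepsizes in stages. At stage $j$, choose $\lambda\le2^{-j}$ with its $\eta$ and $\mathcal C$, and extend the list as follows.

1. Continue it by an admissible sequence whose squares sum to at most $4^{-j}$. By (i), the resulting process tends to $0$. Cut the sequence at a date when its terms sum to at least one and $P(|x^t|\le\eta)\ge\frac12$.
2. Append the stepsize $\lambda$. The process is now in $\mathcal C$ with probability at least $p_0/2$.
3. Continue by an admissible sequence whose squares sum to at most $\min\{4^{-j},\delta\}$, with $\delta$ from Lemma 2. The process then visits $\mathcal O$ with probability at least $3p_0/8$. Cut the sequence at a date by which it has done so with probability at least $p_0/4$.

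The completed list is admissible. With probability at least $p_0/4$, the process visits $\mathcal O$ in infinitely many stages and does not tend to $0$. This contradicts (i). □

That counterexample uses tailored stepsizes and a square-root singularity of $F$. For rules that bend to one side only, smoothness of the market rules it out.

**Theorem 2.** *(Learning in all smooth markets)*

*Suppose $S$ is quasi-concave or quasi-convex on $X$. Then the producers learn in every smooth market, from every $x^0\in X$, and with all admissible stepsizes.*

Rational forecasts need not be unique or isolated here.

**Proof.** By symmetry we may take $S$ quasi-concave, so that

$$S(y)\ge S(x)\ \Longrightarrow\ \langle\nabla S(x),y-x\rangle\ge0 .\tag{4}$$

Discard the null sets of Section 2.5 and suppose $a<b$.

*Step 1: $\psi\le0$ on $[a,b]$.* Suppose $\psi(s)>0$ for some $s\in(a,b)$, and let $x\in\omega$ satisfy $S(x)=s$. Then (4) applies to all $y$ near the interior point $F(s)$. Since $\nabla S(x)\ne0$, it follows that $\dot S(x)>0$. By compactness, $\dot S(x^t)>0$ for all large $t$ with $s^t$ near $s$. This contradicts Lemma 1(c).

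*Step 2: the only point of $\omega$ at level $a$ is $F(a)$.* Let $x_0$ be such a point, and let $x(\tau)$, $\tau\in\mathbb R$, be the solution in $\omega$ through it. Put $\ell(y):=\langle\nabla S(x_0),y-x_0\rangle$. By (4), $\ell\ge0$ on $\omega$, and $S<a$ wherever $\ell<0$. By continuity, $S\le a$ on $\{\ell=0\}\cap X^\circ$.

Fix a point of $X^\circ$ where $\ell<0$. The segment joining it to $y\in\omega$ meets $\{\ell=0\}$ within distance $O(\ell(y))$ of $y$. Hence

$$0\le S(y)-a\le C\ell(y)\qquad(y\in\omega).\tag{5}$$

The function $\ell(x(\tau))$ has its minimum at $\tau=0$, so $\ell(F(a))=0$. Since $F$ is Lipschitz, (5) gives

$$\Big|\frac{d}{d\tau}\ell(x)\Big|=\big|\ell(F(S(x)))-\ell(x)\big|\le C'\ell(x).$$

Thus $\ell(x(\tau))=0$ and $S(x(\tau))=a$ for all real $\tau$. Then $x(\tau)=F(a)+e^{-\tau}(x_0-F(a))$, which is bounded only if $x_0=F(a)$. In particular, $F(a)$ is rational.

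*Step 3: the process cannot climb away from $F(a)$.* Taylor's formula gives $|\dot S-\psi(S)|\le C_1|h|^2$ on $X$. Where $|h|$ is small, it follows that

$$\frac{d}{d\tau}|h|^2=-2|h|^2+2\langle h,F'(S)\rangle\dot S\le-\tfrac12|h|^2+C_2\psi(S)^2 .$$

There the $C^2$ function $W:=S+2C_1|h|^2$ satisfies

$$\dot W\le\psi(S)+2C_1C_2\,\psi(S)^2 .$$

By Steps 1 and 2, there is $\delta\in(0,b-a)$ such that $\dot W(x^t)\le0$ for all large $t$ with $a\le s^t\le a+\delta$.

Choose dates $t<t'$ tending to infinity such that $s^t\to a$, $s^{t'}>a+\delta$, and $a\le s^k\le a+\delta$ for $t\le k<t'$. To find them, start where supply is close to $a$, stop at the next passage above $a+\delta$, and discard everything up to the last intervening visit below $a$.

Step 2 gives $W(x^t)\to a$, whereas $W(x^{t'})>a+\delta$. This contradicts Lemma 1(b). So $a=b$, and Lemma 1(a) finishes the proof. □

Next come level sets that bend both ways.

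**Theorem 3.** *(Perpetual oscillation with one good)*

*Suppose $S$ is $C^3$, and at some $x_*\in X^\circ$ there are tangent vectors $v,w$ with*

$$D^2S(v,v)=0,\qquad D^2S(v,w)\ne0,\qquad D^3S(v,v,v)\ne0 .\tag{6}$$

*Then there is a smooth market in which (3) has a nonconstant closed orbit. In that market, for every $x^0\in X$ and all admissible stepsizes, $x^t$ fails to converge with positive probability.*

If $D^2S$ is indefinite on a tangent space, the first two conditions in (6) can always be met. The third then holds after, at worst, an arbitrarily small cubic perturbation of $S$.

**Proof.** *Step 1: the third cumulant.* On $\mathbb R^3$ use the global coordinates

$$m=y_1,\qquad \nu=y_2-y_1^2,\qquad s=K(y):=y_3-3y_1y_2+2y_1^3 .$$

Let $T$ be a fixed target with coordinates $(A,B,C)$, and let $\dot y=T-y$. Put $u=A-m$, $\Delta=B-\nu$ and $r=e^{-\tau}$. Marking initial values with the subscript $0$, direct computation gives

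$$u=ru_0,\qquad \Delta=r\Delta_0-r(1-r)u_0^2,$$

$$s=(1-r)C+rs_0+r(1-r)\big[3u_0\Delta_0+(2r-1)u_0^3\big],\tag{7}$$

$$\dot s=C-s+3u\Delta+u^3 .\tag{8}$$

Now let the target depend on $s$:

| range of $s$ | target $(A,B,C)$ |
|---|---|
| $s<-\varepsilon$ | $(0,\,1,\,-\varepsilon+\varepsilon^2)$ |
| $-\varepsilon<s<0$ | $(0,\,0,\,\varepsilon^2)$ |
| $0<s<\varepsilon$ | $(1,\,0,\,-\varepsilon^2)$ |
| $s>\varepsilon$ | $(1,\,1,\,\varepsilon-\varepsilon^2)$ |

The reflection $\mathcal R(m,\nu,s)=(1-m,\nu,-s)$ is affine in $y$ and preserves this system. Fix a small closed ball $\mathcal B$ in $y$-space around the point $M$ with coordinates $(\frac12,\frac34,-\frac34)$. For small $\varepsilon$, an orbit from $\mathcal B$ has four legs. We restart $r$ at $1$ on each.

1. By (7), $s+\varepsilon=(1-r)\varepsilon^2-r\,k(r)$, where $k(r)$ is close to $1-r^2/4$. The orbit therefore first reaches $s=-\varepsilon$ when $r=O(\varepsilon^2)$. At that moment $0<m=O(\varepsilon^2)$, $\nu=1+O(\varepsilon^2)$, and $\dot s=\varepsilon^2+O(\varepsilon^4)$.
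2. With the second target, $u<0$, $\Delta<0$ and $u=O(\varepsilon^2)$. So (8) gives $\dot s\ge\varepsilon^2/2$. By (7), $s=(1-r)\varepsilon^2-r\varepsilon+O(r\varepsilon^2)$. The level $0$ is reached when $r=O(\varepsilon)$, and then $m,\nu=O(\varepsilon)$.
3. With the third target, $\dot s=1+O(\varepsilon)$. The level $\varepsilon$ is reached in time $O(\varepsilon)$, still with $m,\nu=O(\varepsilon)$.
4. With the fourth target, $u_0$ and $\Delta_0$ equal $1+O(\varepsilon)$. Hence $s-\varepsilon=(1-r)[r(2+2r)+O(\varepsilon)]$. The orbit remains in this range until it crosses the plane $m=\frac12$, transversally and within $O(\varepsilon)$ of $\mathcal RM$.

Fix $\varepsilon$ small and put $\mathcal B'=\mathcal R\mathcal B$. By symmetry, the two disjoint sets $\mathcal B,\mathcal B'$ have the following property:

(P) *Every orbit starting in one of them crosses the plane $m=\frac12$ transversally in the interior of the other.*

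At each of the three switches above, both adjacent targets give $\dot s>0$, uniformly over initial points in $\mathcal B$. Replace the step function by a $C^\infty$ curve $G(s)$ that moves along the segment between adjacent targets while $s$ is within $\delta$ of a switching level. Since $\dot s$ is affine in the target, each layer is crossed in time $O(\delta)$. The orbits converge uniformly to the previous ones as $\delta\to0$. So (P) holds for $\dot y=G(K(y))-y$ when $\delta$ is small.

*Step 2: rescaling.* Normalize $v,w$ so that $D^3S(v,v,v)=12$ and $D^2S(v,w)=-3$. Choose $n$ with $\langle\nabla S(x_*),n\rangle=1$. The vectors $v,w,n$ are independent. With $y'$ in a complementary subspace, set

$$L_\sigma(y,y'):=x_*+\sigma y_1v+\sigma^2y_2w+\sigma^3y_3n+\sigma^4y' .$$

By (6) and Taylor's formula,

$$\sigma^{-3}\big[S(L_\sigma(y,y'))-S(x_*)\big]\to K(y)$$

locally uniformly as $\sigma\to0$. Define

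$$F(s):=L_\sigma\big(G(\sigma^{-3}(s-S(x_*))),\,0\big),$$

and realize it as in Section 2.3. In the affine coordinates $(y,y')$, the field (3) converges locally uniformly to the smooth field $(G(K(y))-y,\,-y')$.

For small $\sigma$, property (P) therefore holds for the images of $\mathcal B\times\{|y'|\le1\}$ and $\mathcal B'\times\{|y'|\le1\}$. We again call these $\mathcal B$ and $\mathcal B'$. By transversality, the return map of the convex set $\mathcal B\cap\{m=\frac12\}$ is continuous. Brouwer's theorem gives a closed orbit.

*Step 3: the random process.* Let $c$ be an interior point of $\mathcal B$. For small $\sigma$ it lies in the convex hull of the $z_j$. So at each date some $z_j$ satisfies $\langle z_j-c,x^t-c\rangle\le0$. If that point is drawn, then

$$|x^{t+1}-c|^2\le(1-\lambda_t)|x^t-c|^2+\lambda_t^2(\operatorname{diam}X)^2 .$$

By (2), such draws drive $x^t$ to $c$, and any finite string of them has positive probability. Thus $P(x^t\in\mathcal B)>0$ for all large $t$.

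Apply Lemma 2 to both passages in (P). From a sufficiently late visit to $\mathcal B$, the process alternates forever between $\mathcal B$ and $\mathcal B'$ with conditional probability at least $\frac12$. □

One might expect the saddle shape alone to permit cycles. It does not.

**Theorem 4.** *(Quadratic rules have no closed orbits)*

*If $S$ is a polynomial of degree at most two, then (3) has no nonconstant periodic solution in any smooth market.*

**Proof.** We compare two times at which supply is the same, as in the mountain-climbing problem [12].

Let $Q$ be the quadratic part of $S$, and let $x(\tau)$ be a nonconstant solution of period $T$. Then $s(\tau)=S(x(\tau))$ is nonconstant, since otherwise the orbit would run along a ray. Let $s$ have its maximum at $0$, and its minimum at $\beta\in(0,T)$ and at $\alpha=\beta-T$. On the rectangle $\Gamma=[\alpha,0]\times[0,\beta]$ define

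$$g:=s(\tau_1)-s(\tau_2),\qquad d:=x(\tau_2)-x(\tau_1),\qquad H:=e^{\tau_1+\tau_2}Q(d).$$

Write $h_i=\dot x(\tau_i)$ and $\rho_i=\dot s(\tau_i)$. Since $F$ is Lipschitz, $d=h_1-h_2+O(|g|)$. Since $S$ is quadratic, $\psi(s(\tau_i))=\rho_i+Q(h_i)$. Hence

$$\rho_1-\rho_2=Q(h_2)-Q(h_1)+O(|g|).$$

Differentiating $H$ now gives

$$\partial_1H=e^{\tau_1+\tau_2}\big[Q(h_1-d)-Q(h_1)\big]=e^{\tau_1+\tau_2}(\rho_1-\rho_2)+O(|g|),$$

$$\partial_2H=e^{\tau_1+\tau_2}\big[Q(h_2+d)-Q(h_2)\big]=e^{\tau_1+\tau_2}(\rho_2-\rho_1)+O(|g|).$$

Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\delta,\infty)$, with $0\le\chi'\le2/\delta$. Green's formula, valid for $C^1$ functions by approximation, yields

$$\oint_{\partial\Gamma}\chi(g)\,dH=-\iint_\Gamma\chi'(g)\big[e^{\tau_1+\tau_2}(\rho_1-\rho_2)^2+O(|g|)\big]\,d\tau_1d\tau_2 .\tag{9}$$

Let $\delta\to0$. The error term is bounded by a multiple of the area of $\{0<g<\delta\}$, so it vanishes. A regular value of $s$ between its extremes provides an interior point of $\Gamma$ with $g=0$ and $\rho_1>0>\rho_2$. Integrating near that point shows that the right side of (9) has a strictly negative upper limit.

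On the sides $\tau_1=\alpha$ and $\tau_2=0$ we have $g\le0$. On the other two sides $g\ge0$. Wherever $g=0$ there, both times are extremal for $s$, so $\rho_1=\rho_2=0$ and $dH=0$. The left side of (9) therefore tends to $H(\alpha,\beta)-H(0,0)$. This is zero, because $d$ vanishes at both corners. We have a contradiction. □

We finally apply these results to standard models of the firm.

**Corollary 1.** *(Three kinds of industry) Let all prices be positive and the stepsizes admissible.*

*(a) On a finite price grid, a single producer who maximizes $E\,U(ps-s^2/2)$, with $U$ smooth and $U'>0\ge U''$, learns the price distribution in every continuous market.*

*(b) Let $\varphi(p)=(p,p^2)$. Any finite population of mean–variance producers, with costs $c_is^2/2$, $c_i>0$, and risk aversions $\gamma_i>0$, learns in every smooth market. It fails to learn in some continuous market under some admissible stepsizes.*

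*(c) On a finite grid of at least six prices, take two producers with cost $s^2/2$. Let one be risk neutral and the other have constant absolute risk aversion $\gamma>0$. Their total supply satisfies (6), so Theorem 3 applies.*

**Proof.** Denote the grid prices by $\pi_j$ and their forecast probabilities by $x_j$.

(a) Supply is determined by

$$\sum_jx_jU'(\pi_js-s^2/2)(\pi_j-s)=0 .$$

The left side has negative derivative in $s$, so $S$ is smooth. At most one coefficient of the $x_j$ vanishes, so $\nabla S\ne0$ on the simplex. For fixed $s$ the equation is linear in $x$, and Theorem 1 applies.

(b) With $\nu=x_2-x_1^2$, total supply is $S=x_1/\Theta(\nu)$, where

$$\Theta(\nu)=\Big(\sum_i(c_i+\gamma_i\nu)^{-1}\Big)^{-1}.$$

This function is concave, with positive derivative. For $s>0$, the set $\{S\le s\}=\{x_1\le s\Theta(\nu)\}$ is therefore convex. The level curves $x_2=x_1^2+\Theta^{-1}(x_1/s)$ are graphs of strictly convex functions. Apply Theorems 2 and 1.

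(c) The first producer supplies $S_1(x)=\sum x_j\pi_j$. The second supplies the unique zero $S_2(x)$ of

$$G_x(s):=\sum_jx_j(\pi_j-s)e^{-\gamma s\pi_j}.$$

Fix an interior forecast $x$ and put $s_*=S_2(x)>0$. As in (a), $G_x'(s_*)<0$.

The five linear forms

$$\sum v_j,\quad \sum v_j\pi_j,\quad G_v(s_*),\quad G_v'(s_*),\quad G_v''(s_*)$$

are independent. Indeed, the last three have coefficients equal to $e^{-\gamma s_*\pi_j}$ times polynomials in $\pi_j$ of degrees exactly $1$, $2$ and $3$. A relation would thus give six zeros of a nonzero function $A+B\pi+P(\pi)e^{-\gamma s_*\pi}$ with $\deg P\le3$. Two applications of Rolle's theorem exclude this. In particular, $S=S_1+S_2$ has no interior critical point.

Choose $v$ with $\sum v_j=0$ and $\sum v_j\pi_j=-1$, and such that $G_v$ agrees to second order at $s_*$ with

$$-\frac{G_x(s)}{(s-s_*)+(s-s_*)^3}.$$

Solving $G_x+tG_v=0$ gives $S_2(x+tv)=s_*+t-t^3+O(t^4)$. Hence $S(x+tv)=S(x)-t^3+O(t^4)$.

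Next choose $w$ with $\sum w_j=\sum w_j\pi_j=G_w(s_*)=0$ and $G_w'(s_*)=1$. Then $w$ is tangent, and

$$\langle\nabla S_2(x+\epsilon w),v\rangle=-\frac{G_v(s_*)}{G_x'(s_*)+\epsilon}$$

has nonzero derivative in $\epsilon$. So $D^2S(v,w)\ne0$, and (6) holds. □

## 4. CONCLUDING REMARKS

The stability of one-good learning in [5] depends on the shape of supply as well as on the number of goods. It extends to a single expected utility maximizer. By Corollary 1(a) and (c), it can be lost when two such producers share a market.

Like [5], we have not required demand to slope downward, and monotonicity on both sides of the market removes the difficulty. Let $\mathcal K$ be a closed convex cone, such as that of first-order stochastic dominance. Suppose that $\langle\nabla S,k\rangle>0$ for all nonzero $k\in\mathcal K$, and that the market is smooth with $F(s)-F(s')\in\mathcal K$ for $s<s'$. Each $x\in\omega$ is an average of $F(S(\cdot))$ along its backward orbit, so $x-F(b)\in\mathcal K$. At a point of $\omega$ on level $b$ we have $\dot S=0$, which forces $x=F(b)$. Likewise $F(a)$ is rational. Then $a=S(F(a))\ge S(F(b))=b$, and the producers learn.

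For smooth markets our classification is incomplete. Theorem 4 excludes closed orbits for quadratic rules, but it does not prove almost sure convergence for the saddle-shaped ones. We also leave open the other rules that are neither quasi-convex nor quasi-concave and nowhere satisfy (6).
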